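# The exact value of data pooling for shared learning in maintenance operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of $N$ systems, each a finite Markov decision process (MDP), is operated for $T$ periods while a common parameter vector is learned from pooled data. The data may depend on the actions, as under censoring, so the Bayesian MDP need not decompose. For regular models in which every policy identifies the parameter, we prove that the optimal Bayes regret of the whole fleet is $(C^*+o(1))\log T$. The constant does not depend on $N$, even when $N$ grows exponentially in $T$. Pooling thus removes the fraction $1-1/N$ of the cost of learning. We give $C^*$ in closed form when the parameter is scalar or the data are exogenous. In the scalar case it is attained by an index rule, while certainty equivalence is in general strictly worse. Without smoothness or identifiability, we show that $N$ systems over $T$ periods have nearly the same optimal regret as one system over $NT$ periods.

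**Keywords:** data pooling, Bayesian learning, Bayes regret, condition-based maintenance, spare parts, censored data

## 1. Introduction

A service provider that takes on a new type of equipment must plan replacements and stock spare parts before it knows how fast the equipment wears. Until it has learned this, its decisions cost more than necessary. Sharing data across the installed base speeds up learning, but requires infrastructure and agreements with customers. The provider therefore needs to know what sharing is worth when the shared data are used optimally.

Drent, Drent and van Houtum [7] raised this question for systems driven by a common Poisson rate. They decomposed the fleet's MDP into two-dimensional MDPs and evaluated the savings numerically. Their work leaves open how the savings depend on the fleet size, the lifespan and the prior. It also requires that actions do not affect the data. This often fails: a preventive replacement censors a lifetime, and a stock-out censors demand. An action at one system then changes what all others learn.

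We answer the question for general finite MDPs with action-dependent data. Our measure is the *Bayes regret*, the expected cost in excess of that of a provider who knows the parameter. To leading order, this regret comes from parameters near a surface on which the optimal policy changes. Near that surface the fleet behaves like a Gaussian bandit whose arms are the competing policies. The same bandit appears at every time scale and for every fleet size, which leads to an exact constant.

Other work on pooling maintenance data concerns static estimation [6] or numerical solutions for small fleets [8]. Gupta and Kallus [10] pool data across single-period problems. Moradi et al. [18] prove that a plug-in maintenance policy is asymptotically optimal when each component has its own parameter and failure thresholds grow. For concurrent reinforcement learning, worst-case guarantees are known for particular algorithms [2, 22], and delayed feedback can be handled for batched algorithms [23]. None of these results identifies the optimal cost of shared learning.

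For a single system, sharp logarithmic constants are known at a *fixed* parameter [5, 9]. They vanish when every policy identifies the parameter, so they do not determine the Bayes regret here. Lai [13] found the sharp Bayes regret of independent-armed bandits, which has order $\log^2T$. Closest to our setting, Mersereau, Rusmevichientong and Tsitsiklis [17] study bandits whose mean rewards are linear in one scalar. They show that the Bayes regret has order $\log T$ and that the greedy policy attains this order. To our knowledge, the optimal constant has not been determined even in that one-state case.

Several ingredients come from earlier work. Gaussian limits of adaptive experiments on a single time scale appear in [1, 11], building on Le Cam's theory [15]. The Gaussian loss integrals are classical [20]. Simulating a bandit policy from buffers of observations is the queue method of [12, 16]. Our index is related to information-directed sampling [21], which uses squared regret and mutual information.

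We make four contributions.

1. We prove that the optimal Bayes regret of the fleet is $(C^*+o(1))\log T$, uniformly for $N\le e^{cT}$, and identify $C^*$ (Theorem 1). No conjugacy is needed, and the parameter may be a vector.
2. We evaluate $C^*$ in closed form for scalar parameters and for exogenous data. For scalar parameters, minimizing expected loss per unit of Fisher information is asymptotically optimal. Certainty equivalence can be worse by an arbitrarily large factor.
3. For the maintenance problem of [7], we show that pooling replaces the sum of the stand-alone regrets by their average. For spare parts with censored demand, we determine when to stock an extra unit in order to learn.
4. For arbitrary priors, and with uninformative actions allowed, we give a non-asymptotic reduction from the fleet to one system and back (Theorem 2).

Section 2 sets up the model and Section 3 proves the main theorem. Section 4 describes the constant and the index rule, and Section 5 treats the two applications. Section 6 gives the general reduction, and Section 7 concludes.

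## 2. Model description

The $N$ systems have the same finite state space and finite action sets. We write $e=(x,a)$ for a state-action pair and $\mathcal E$ for the set of pairs. A group of different systems, possibly sharing a crew or a stock point, can be treated as one system.

In each period $t=0,\dots,T-1$ the provider chooses an action for every system, using all earlier data and possibly randomization. A system that uses pair $e$ produces a finite-dimensional observation with density $p_e(\cdot;\theta)$ relative to a fixed measure. The observation contains everything the provider sees, and together with $e$ it determines the next state. Given $\theta$ and the pairs used, observations are independent across systems and periods. The mean cost is $c_e(\theta)$ and the transition law is $P_e(\cdot;\theta)$. Initial states and terminal costs are given.

The parameter lies in a compact convex polytope $\Theta\subset\mathbb R^d$ with non-empty interior. Its prior density $f$ is continuous on $\mathbb R^d$ and zero outside $\Theta$. Let $\mathrm{KL}_e(\theta,\theta')$ and $I_e(\theta)$ be the Kullback–Leibler divergence and the Fisher information matrix of pair $e$. We assume the following.

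**(A1) Regeneration.** There are a state $x^\circ$ and $\rho\in(0,1)$ with $P_e(x^\circ;\theta)\ge\rho$ for all $e$ and $\theta$.

**(A2) Regularity.** On a neighborhood of $\Theta$, the functions $c_e$ and $P_e$ are real analytic, the support of $p_e$ does not depend on $\theta$, and $\log p_e(y;\cdot)$ is three times continuously differentiable. Its derivatives of orders one to three are bounded on $\Theta$ by a function of $y$, each of whose moments is bounded uniformly in $\theta$.

**(A3) Identification.** There are an integer $m\ge1$ and $c>0$ such that one system, from any state and under any policy, satisfies $\mathbb E_\theta\sum_{t<m}\mathrm{KL}_{e_t}(\theta,\theta')\ge c|\theta-\theta'|^2$ for all $\theta,\theta'\in\Theta$.

In applications, $x^\circ$ is a failed component or an empty shelf. Assumption (A3) allows the amount of information to depend strongly on the policy.

During the first $m$ periods all systems follow a prescribed stationary deterministic policy. Let $R_N(T)$ be the minimal expected total cost of the fleet, minus that of a provider who has the same run-in but knows $\theta$. The run-in changes costs by $O(N)$, so it is immaterial for fixed $N$. For growing $N$ it excludes decisions taken without data, which can be wrong for all systems at once.

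Below, $c$ and $C$ are positive constants that depend only on the model and the prior, unless a subscript indicates otherwise. Let $\hat\theta_t$ maximize over $\Theta$ the likelihood of all data collected before period $t$. We need two statistical facts.

**Lemma 1.** *Under any policy, for all $\theta$, $N$ and $t\ge m$, we have $\mathbb E_\theta\sup_{s\ge t}|\hat\theta_s-\theta|^4\le C(Nt)^{-2}$.*

*Proof.* See Appendix A.1. ∎

**Lemma 2.** *Let $\theta_0$ range over a compact subset of the interior of $\Theta$. Consider experiments with $O(n)$ sequentially collected observations, of which $n_e$ come from pair $e$. Suppose that $n_e/n-v_e\to0$ in probability under $\theta_0$ for deterministic $v_e$, and put $I=\sum_ev_eI_e(\theta_0)$. Then the data under $\theta_0+h/\sqrt n$ can be converted into an $\mathcal N(Ih,I)$ vector, and conversely, by randomizations that do not depend on $h$. The total variation errors tend to zero uniformly for bounded $h$.*

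*Proof.* See Appendix A.2. ∎

## 3. The cost of shared learning

First consider one system with known $\theta$. Let $\Sigma$ be the set of stationary deterministic policies. Policy $\sigma$ has stationary law $\mu_\sigma$ on $\mathcal E$, average cost $g_\sigma$, and information rate $I_\sigma=\sum_e\mu_\sigma(e)I_e$. Applying (A3) in stationarity and letting $\theta'\to\theta$ shows that $I_\sigma$ is uniformly positive definite.

Let $g=\min_\sigma g_\sigma$, and let $w$ be the optimal relative value function, with $w(x^\circ)=0$. The *gap* of $e=(x,a)$ is
$$\Delta_e=c_e+P_ew-w(x)-g\ge0 .$$
We call the sum of the gaps of all pairs used the *loss*. Let $A(\theta)$ be the set of policies in $\Sigma$ that have zero gap in every state.

By (A1), the transition matrices and the Bellman operator contract the span seminorm by the factor $1-\rho$ [19]. Hence the gaps are Lipschitz in $\theta$. Also $\sum_e\mu_\sigma(e)\Delta_e=g_\sigma-g$, so a system that follows $\sigma$ for $t$ periods from any state has expected loss
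$$t\,(g_\sigma-g)+O\big(\max_x\Delta_{(x,\sigma(x))}\big).\tag{1}$$

The next lemma replaces regret by loss, with an error that does not grow with $N$.

**Lemma 3.** *Let $L=\lceil\rho^{-1}\log 2N\rceil\le T/2$. The Bayes regret of any policy is at least its Bayes loss in periods $[m,T-L)$ minus $C$. It is at most this loss plus $C$ if, in the last $L$ periods, all systems follow the finite-horizon policy that is optimal for $\hat\theta_{T-L}$.*

*Proof.* See Appendix A.3. ∎

The policies constructed in Sections 3 and 4 end in this way.

We next locate the parameters at which the optimal policy can change. Let $w_\sigma$ be the relative value function of $\sigma$. The functions
$$D_{\sigma,e}=c_e+P_ew_\sigma-w_\sigma(x)-g_\sigma$$
are analytic, and $\sigma\in A(\theta)$ exactly when $D_{\sigma,e}(\theta)\ge0$ for all $e$. Let $K\subset\Theta$ be the union of the zero sets of those $D_{\sigma,e}$ that do not vanish identically. Then $A$ is constant on every segment that misses $K$.

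Let $K^\circ$ consist of the points of $K$ in the interior of $\Theta$ near which $K$ is an analytic hypersurface with $A$ constant on it. By semianalytic stratification [4], $K\setminus K^\circ\subset\partial\Theta\cup K'$ for a compact semianalytic set $K'$ of dimension at most $d-2$. We write $dS$ for surface measure on $K^\circ$. If $d=1$, then $K$ is finite and $dS$ is counting measure.

Fix $\theta\in K^\circ$ with unit normal $\nu$. For $\sigma\in A(\theta)$ define
$$s_\sigma=\nu\cdot\nabla g_\sigma(\theta),\qquad \gamma_\sigma(u)=s_\sigma u-\min_{\sigma'\in A(\theta)}s_{\sigma'}u .$$
These policies have equal average costs along $K$ near $\theta$, and $A(\theta+h)\subset A(\theta)$ for small $h$. Therefore, uniformly on compact subsets of $K^\circ$,
$$(g_\sigma-g)(\theta+h)=\gamma_\sigma(\nu\cdot h)+O(|h|^2).\tag{2}$$

Call a unit cube *admissible* at $\theta$ if it is centered at the origin and has an axis along $\nu$. The *local problem* at $\theta$ is the following Gaussian bandit. An unknown vector $h$ is uniform on an admissible cube $Q$. Pulling arm $\sigma\in A(\theta)$ reveals an independent $\mathcal N(I_\sigma h,I_\sigma)$ vector and incurs the unobserved loss $\gamma_\sigma(\nu\cdot h)$.

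Let $B_{\theta,Q}(U)$ be its minimal expected loss over $U$ pulls. Let $B^-_\theta(U)$ and $B^+_\theta(U)$ be the minimum and the maximum over $Q$. For fixed $U$ both are continuous on $K^\circ$, because the losses vary continuously and the observation laws vary continuously in total variation.

The key step is that no fleet policy beats the local problem by more than a constant, however large $U$ is.

**Lemma 4.** *Fix $U$ and a compact set $K_0\subset K^\circ$. Put $n=Nt$ and $\ell=n^{-1/2}$, and let $\mathcal L$ be the loss of any fleet policy in periods $[t,(U+1)t)$. For $\theta_0\in K_0$ and admissible $Q$,*
$$\int_Q\ell\,\mathbb E_{\theta_0+\ell h}[\mathcal L]\,dh\ \ge\ B_{\theta_0,Q}(U)-C-o(1)\qquad(t\to\infty),$$
*uniformly in $N$, $\theta_0$, $Q$ and the policy. The constant $C$ depends only on $d$, $|\Sigma|$, the Lipschitz constant of the gaps, an upper bound on $\sum_eI_e$ and a lower bound on the $I_\sigma$.*

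*Proof.* See Appendix A.4. ∎

Applying this lemma to the local problem itself determines its growth.

**Lemma 5.** *As $U\to\infty$, the ratios $B^-_\theta(U)/\log U$ and $B^+_\theta(U)/\log U$ have a common limit $\Gamma(\theta)$, which is bounded on $K^\circ$. Moreover, $B^+_\theta(U)\le\Gamma(\theta)\log(U+1)+C$.*

*Proof.* See Appendix A.5. ∎

Finally, we cover most of $K$ by small cubes. We write $Q^\varepsilon$ for the cube $Q$ shrunk about its center by the factor $1-\varepsilon$.

**Lemma 6.** *The set $K^\circ$ has finite surface measure, and $\{\theta\in\Theta:\operatorname{dist}(\theta,K)\le r\}$ has volume at most $Cr$. There are sets $K_\varepsilon$, $0<\varepsilon\le1/8$, with compact closure in $K^\circ$ and increasing to $K^\circ$ as $\varepsilon\downarrow0$, with the following property. For each $\varepsilon$ and all small $\ell$ there are disjoint cubes $Q_j\subset\Theta$ with centers $\theta_j\in K_\varepsilon$, with $(Q_j-\theta_j)/\ell$ admissible at $\theta_j$, such that:*

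*(i) $\ell^{d-1}\sum_j\delta_{\theta_j}$ converges weakly to surface measure on $K_\varepsilon$ as $\ell\to0$;*

*(ii) for all $r>0$, the set of $\theta\notin\bigcup_jQ_j^{2\varepsilon}$ with $\operatorname{dist}(\theta,K)\le r$ has prior mass at most $C(\varepsilon r+r^2/\ell)$.*

*Proof.* See Appendix A.6. ∎

We can now prove the main result.

**Theorem 1.** *Assume (A1)–(A3). As $T\to\infty$, uniformly over $1\le N\le e^{\rho T/3}$,*
$$R_N(T)=\big(C^*+o(1)\big)\log T,\qquad C^*=\int_{K^\circ}f(\theta)\,\Gamma(\theta)\,dS(\theta).$$

*Proof.* Fix $\varepsilon$ and $U\ge2$. Cut time into *blocks* $[t,(U+1)t)$ with $t=m(U+1)^i$, $i\ge0$. There are $\log T/\log(U+1)+O(1)$ blocks before $T-L$. Each consists of $U$ *stages* of $t$ periods. By Lemma 3 it suffices to estimate the Bayes loss per block.

For the block starting at $t$, put $n=Nt$ and $\ell=n^{-1/2}$, and take the cubes of Lemma 6. All $o(1)$ terms refer to $t\to\infty$ with $\varepsilon$ and $U$ fixed, and are uniform in $N$.

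*Lower bound.* Discard the parameters outside the cubes. By Lemmas 4 and 6(i), every policy has Bayes loss at least
$$\sum_jf(\theta_j)\,\ell^{d-1}\big(B^-_{\theta_j}(U)-C\big)-o(1)\ \ge\ \int_{K_\varepsilon}fB^-(U)\,dS-C-o(1)$$
in the block. Sum over blocks, divide by $\log T$ and let $T\to\infty$. Then let $U\to\infty$, using Lemma 5 and Fatou's lemma, and finally let $\varepsilon\to0$. This gives $\liminf R_N(T)/\log T\ge C^*$.

*Upper bound.* At the start of the block, assign to each cube a policy for its local problem whose expected loss is within $1$ of the minimum. Stage $k$ starts at time $kt$. Write $\hat\theta=\hat\theta_{kt}$ and proceed as follows.

- If $\hat\theta\in Q_j^\varepsilon$, ask the policy of cube $j$ for its next arm $\sigma$, and run $\sigma$ on all systems during the stage. Convert the data by Lemma 2 at $\theta_j$ and return the result to that policy. The lemma applies because, by (A1), the pair frequencies converge to $\mu_\sigma$ uniformly in $N$ and the initial states.
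- Otherwise, run some $\sigma\in A(\hat\theta)$ on all systems. We call this a plug-in stage.

Put $r=\ell/\sqrt k$ and $D=\operatorname{dist}(\theta,K)$. Lemma 1 gives $\mathbb E_\theta|\hat\theta-\theta|^4\le Cr^4$. We split the loss into three parts.

(a) *Plug-in stages with $\theta\notin\bigcup_jQ_j^{2\varepsilon}$.* The loss of a plug-in stage is at most $Cn|\hat\theta-\theta|$, and it is zero unless $|\hat\theta-\theta|\ge D$. Its expectation is therefore at most $Cnr(1+D/r)^{-3}$. By Lemma 6(ii), this integrates to at most
$$Cnr\,(\varepsilon r+r^2/\ell)=C(\varepsilon k^{-1}+k^{-3/2}).$$
The sum over $k\le U$ is at most $C\varepsilon\log U+C$.

(b) *Plug-in stages with $\theta\in Q_j^{2\varepsilon}$, and stages run by cube $j$ with $\theta\notin Q_j$.* In both cases $|\hat\theta-\theta|\ge\varepsilon\ell/2$ and $|\theta-\theta_j|\le|\hat\theta-\theta|+\sqrt d\,\ell$. Hence $\ell+D\le C_\varepsilon|\hat\theta-\theta|$, and the loss is at most $C_\varepsilon n|\hat\theta-\theta|$. Its expectation is at most $C_\varepsilon nr^4(\ell+D)^{-3}$. By the volume bound in Lemma 6, this integrates to at most $C_\varepsilon nr^4\ell^{-2}=C_\varepsilon k^{-2}$. The sum over $k$ is at most $C_\varepsilon$.

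(c) *Stages run by cube $j$ with $\theta=\theta_j+\ell h\in Q_j$.* By (1) and (2), the conditional expected loss of such a stage is
$$n\ell\,\gamma_\sigma(\nu\cdot h)+O_\varepsilon(n\ell^2+N\ell)=\ell^{-1}\big(\gamma_\sigma(\nu\cdot h)+o(1)\big).$$
Given the entire past, each vector returned to the policy of cube $j$ is within $o(1)$ of $\mathcal N(I_\sigma h,I_\sigma)$ in total variation. We can therefore couple its arms with an exact run of $U$ pulls in the local problem, so that they form an initial segment of that run with probability $1-o(1)$. Local losses are non-negative and bounded, so this part contributes at most
$$\sum_jf(\theta_j)\,\ell^{d-1}\big(B^+_{\theta_j}(U)+1\big)+o(1)\ \le\ C^*\log(U+1)+C+o(1),$$
by Lemmas 6(i) and 5.

In the finitely many blocks for which $t$ is too small for Lemma 6, use only plug-in stages. The computation in (a), with the volume bound $Cr$, bounds their Bayes loss by $C/k$ per stage. Altogether,
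$$\limsup\frac{R_N(T)}{\log T}\le C^*+C\varepsilon+\frac{C_\varepsilon}{\log(U+1)} .$$
Let $U\to\infty$ and then $\varepsilon\to0$. ∎

Without pooling, each of the $N$ systems pays $(C^*+o(1))\log T$. With pooling, the fleet pays this amount once. Whenever $C^*>0$, pooling therefore saves asymptotically the fraction $1-1/N$ of the cost of learning, whatever the costs, the prior and the form of censoring.

## 4. Structural properties

We now evaluate $\Gamma$. Fix $\theta\in K^\circ$ and let $\kappa=\max_\sigma s_\sigma-\min_\sigma s_\sigma$. This is the size of the jump in the normal derivative of $g$. Let $Z$ be standard normal. For positive numbers $\iota=(\iota_\sigma)$ define
$$\Phi(\iota)=\int_{\mathbb R}\min_{\sigma\in A(\theta)}\frac{\mathbb E\,\gamma_\sigma(z+Z)}{\iota_\sigma}\,dz .$$

**Proposition 1.** *Let $\tau_\sigma=(\nu^\top I_\sigma^{-1}\nu)^{-1}$. For every vector $y$ with $\nu\cdot y=1$,*
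$$\Phi\big((y^\top I_\sigma y)_\sigma\big)\le\Gamma(\theta)\le\Phi\big((\tau_\sigma)_\sigma\big).$$
*In particular:*

*(i) $\Gamma(\theta)>0$ if and only if $\kappa>0$;*

*(ii) if the vectors $I_\sigma^{-1}\nu$ are parallel, as they are when $d=1$, then $\Gamma(\theta)=\Phi((\tau_\sigma)_\sigma)$;*

*(iii) if all $I_\sigma$ equal $I$, as they do when the data are exogenous, then $\Gamma(\theta)=\frac12\kappa\,\nu^\top I^{-1}\nu$.*

*Proof.* See Appendix A.7. ∎

For $d=1$ a much simpler policy than that of Theorem 1 is asymptotically optimal. Take $\nu=1$. For each $\theta_j\in K^\circ$ choose a *rule*: a step function $\varphi_j:\mathbb R\to A(\theta_j)$ with finitely many steps and with $\gamma_{\varphi_j(z)}(z)=0$ for large $|z|$.

All systems follow one stationary policy, which is revised at the times $t_k=mk^2$. At $t_k$, let $\hat\theta=\hat\theta_{t_k}$ and let $\theta_j$ be the nearest point of $K^\circ$. Let $J_k$ be the sum of $I_\sigma(\theta_j)$ over all past periods and systems, where $\sigma$ is the policy then in use. Put $z_k=(\hat\theta-\theta_j)\sqrt{J_k}$. Use $\varphi_j(z_k)$ if $|\hat\theta-\theta_j|\le k^{1/4}(Nt_k)^{-1/2}$, and a policy in $A(\hat\theta)$ otherwise.

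**Proposition 2.** *Let $d=1$. Uniformly over $N\le e^{\rho T/3}$, the Bayes regret of this policy divided by $\log T$ converges to*
$$\sum_jf(\theta_j)\int_{\mathbb R}\frac{\mathbb E\,\gamma_{\varphi_j(z)}(z+Z)}{I_{\varphi_j(z)}(\theta_j)}\,dz.\tag{3}$$
*Consequently $C^*$ is attained by the index rule*
$$\varphi_j(z)=\arg\min_{\sigma\in A(\theta_j)}\frac{\mathbb E\,\gamma_\sigma(z+Z)}{I_\sigma(\theta_j)},$$
*with ties broken in a fixed order.*

*Proof.* See Appendix A.8. ∎

The index requires only single-system MDPs with a known parameter, so the curse of dimensionality does not arise.

Certainty equivalence corresponds to a rule that switches at $z=0$ between the policies $\sigma_-$ and $\sigma_+$ that are optimal on either side of $\theta_j$. Its integral in (3) equals
$$\frac\kappa4\Big(\frac1{I_{\sigma_-}}+\frac1{I_{\sigma_+}}\Big).$$
If $\kappa>0$ and the two information rates differ, the two indices differ at $z=0$, so this value strictly exceeds $\Gamma(\theta_j)$.

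The excess can be large. Let $\vartheta=I_{\sigma_+}/I_{\sigma_-}\ge2$. Switching at $z=-\sqrt{2\log\vartheta}$ shows that $\Gamma(\theta_j)=O(\kappa\log\vartheta/I_{\sigma_+})$. Certainty equivalence then loses a factor of order at least $\vartheta/\log\vartheta$ at $\theta_j$.

## 5. Applications to condition-based maintenance and spare parts

In the maintenance problem of [7], a component starts new and receives an observed Poisson($\lambda$) amount of damage in each period. It fails at level $\xi$ and must then be replaced at cost $c_u$. It may be replaced earlier at cost $c_p<c_u$.

On compact subsets of $(0,\infty)$, assumptions (A1)–(A3) hold with $x^\circ$ the failed state and $m=1$. The run-in is no restriction, since a new component is never replaced. The data are exogenous with information $1/\lambda$. Theorem 1 and Proposition 1(iii) therefore give
$$C^*=\frac12\sum_\lambda f(\lambda)\,\lambda\,\big(g'(\lambda-)-g'(\lambda+)\big),\tag{4}$$
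where the sum runs over the kinks of the optimal average cost. For fixed $N$, this extends to the Gamma prior and the heterogeneous systems of [7].

**Corollary 1.** *Fix $N$ systems with their own thresholds and costs, and a common rate with a Gamma prior density $f$. Let $C_i^*$ be the constant (4) of system $i$. The optimal Bayes regret of the fleet is $(\sum_iC_i^*+o(1))\log T$ without pooling and $(\frac1N\sum_iC_i^*+o(1))\log T$ with pooling.*

*Proof.* See Appendix A.9. ∎

**Remark 1.** Total costs grow linearly in $T$, so the relative saving is $O(\log T/T)$. The savings tabulated in [7] do not decline with $T$, but they refer to a different process. The recursion there treats the $N$ increments of a period as independent under the posterior predictive law, whereas they are independent only given $\lambda$.

With a Gamma prior of shape $\alpha_0$ and rate $\beta_0$, the posterior mean after one period has variance $N\alpha_0/(\beta_0^2(\beta_0+N))$. This tends to the prior variance as $N\to\infty$. Under independence it would be $N\alpha_0(\beta_0+1)/(\beta_0^2(\beta_0+N)^2)$, which tends to zero. The decomposition argument of [7] remains valid with the correct joint law.

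Now consider $N$ warehouses with Poisson($\lambda$) demand $Y$ per period. Each raises its stock to a level $a\in\{1,\dots,\bar a\}$. It pays $c_h>0$ per unit left over and $c_b>0$ per unit of lost demand, and it observes only $\min(Y,a)$. Assumptions (A1)–(A3) hold on compact subsets of $(0,\infty)$, with $x^\circ$ the empty shelf and $m=1$.

The optimal level changes from $a$ to $a+1$ at the rate $\lambda_a$ for which $\mathbb P(Y\le a)=c_b/(c_b+c_h)$. There $\kappa_a=(c_b+c_h)\mathbb P(Y=a)$. Let $I_a$ be the Fisher information of $\min(Y,a)$. Then $I_{a+1}>I_a$, because $\mathbb P(Y=a\mid Y\ge a)$ has a non-zero derivative in $\lambda$. A policy that mixes the two levels has an index between those of the pure levels. With $\psi(z)=\mathbb E(z+Z)^+$ we obtain
$$C^*=\sum_{a<\bar a}f(\lambda_a)\,\kappa_a\int_{\mathbb R}\min\Big\{\frac{\psi(z)}{I_a(\lambda_a)},\frac{\psi(-z)}{I_{a+1}(\lambda_a)}\Big\}\,dz .$$

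The index rule stocks the extra unit once $\psi(z)/\psi(-z)>I_a/I_{a+1}$. This happens while the estimate is still a fixed number of standard errors *below* $\lambda_a$. Stocking more in order to learn [14] thus improves the leading term of the regret, at every fleet size. For a continuous-demand model, by contrast, myopic ordering has been found to be nearly optimal [3].

## 6. An extension to arbitrary priors and uninformative actions

We now drop (A2), (A3) and the run-in, and allow any parameter space and any prior. We keep (A1) and assume that mean costs are bounded and that all systems start in $x^\circ$.

A *cycle* runs from one visit to $x^\circ$ until the next. We assume that a *random cycle*, in which actions are chosen uniformly at random, uses each pair with probability at least $p>0$ under every $\theta$.

**Theorem 2.** *There is a constant $C$, depending only on $|\mathcal E|$, $\rho$, $p$ and the cost bounds, such that for every prior and all $N$ and $T$,*
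$$\Big|\sqrt{R_N(T)}-\sqrt{R_1(NT)}\Big|\le C\sqrt{N\log 2N}.$$

*Proof.* See Appendix A.10. ∎

The proof converts any policy for either problem into a policy for the other. Suppose that $R_1(T)\to\infty$ and is regularly varying with index $\alpha$. Then $R_N(T)/R_1(T)\to N^\alpha$ for fixed $N$. The saving $1-1/N$ therefore persists whenever $\alpha=0$, which includes the $\log^2T$ regime of [13].

## 7. Conclusion

We have determined to leading order what a fleet pays for learning a common parameter. It pays what one system would pay alone. The amount is governed by the kinks of the known-parameter cost and by the information that the competing policies produce there. When these policies are unequally informative, an optimal policy for a scalar parameter favors the more informative one by an explicit margin.

Three questions remain open. We have no closed form for $\Gamma$ when the vectors $I_\sigma^{-1}\nu$ are not parallel. We have not identified the second-order term, which may matter for short lifespans. Finally, infinite state spaces, such as inventories with unlimited backorders, are not covered.

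## Appendix A. Proofs

### A.1. Proof of Lemma 1

Fix $\theta$, and let $n_e$ count the uses of $e$ before time $s\in[t,2t]$. The log-likelihood at $\theta'$ minus that at $\theta$ equals
$$M_s(\theta')-\sum_en_e\mathrm{KL}_e(\theta,\theta'),$$
where $M_s(\theta')$ is a martingale and $M_s(\theta)=0$.

Take $q>\max(d,4)$. By (A2) and Burkholder's inequality, the first two derivatives of $M_s$ at each $\theta'$, maximized over $s\le2t$, have $L^q$ norm at most $C\sqrt{Nt}$. By Sobolev's inequality the same holds for $\Xi=\max_{s\le2t}\sup_\Theta|\nabla M_s|$. Clearly $|M_s(\theta')|\le\Xi|\theta'-\theta|$.

Put $k_e=\mathrm{KL}_e(\theta,\theta')/|\theta-\theta'|^2\in[0,C]$. Let $u_i(x)$ be the minimal expected sum of $k_e$ over $i$ periods from $x$. Then $u_0=0$, $u_m\ge c$ by (A3), and $k_{(x,a)}\ge u_i(x)-P_{(x,a)}u_{i-1}$. Telescoping over consecutive groups of $m$ periods of each system gives
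$$\sum_en_ek_e\ge cN\lfloor s/m\rfloor-\Xi'.$$
Here $\Xi'$ is a constant times the sum of the maximal absolute values, up to time $2t$, of finitely many martingales. There is one for each state $x'$ and each residue of time modulo $m$, with increments $\mathbf 1\{\text{next state}=x'\}-P_e(x';\theta)$. Thus $\Xi'$ does not depend on $\theta'$, and its $L^q$ norm is at most $C\sqrt{Nt}$.

At $\theta'=\hat\theta_s$ the log-likelihood difference is non-negative. Hence $cNt|\hat\theta_s-\theta|\le\Xi+\Xi'\operatorname{diam}\Theta$ for all $s\in[t,2t]$. Take fourth moments and sum over dyadic ranges. ∎

### A.2. Proof of Lemma 2

It suffices to argue along subsequences on which $\theta_0$ and $v$ converge. Let $\Lambda_n(h)$ be the likelihood ratio of $\theta_0+h/\sqrt n$ to $\theta_0$. By (A2), Taylor's theorem, and the martingale law of large numbers and central limit theorem,
$$\log\Lambda_n(h)=h\cdot S_n-\tfrac12h^\top Ih+o_P(1)$$
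under $\theta_0$, uniformly for bounded $h$, with $S_n\Rightarrow\mathcal N(0,I)$.

Couple the data with $S\sim\mathcal N(0,I)$ so that $S_n-S\to0$ in probability, and put $\Lambda(h)=\exp(h\cdot S-\frac12h^\top Ih)$. Both ratios have mean one. By dominated convergence,
$$\mathbb E|\Lambda_n(h)-\Lambda(h)|=2\,\mathbb E(\Lambda(h)-\Lambda_n(h))^+\to0$$
uniformly for bounded $h$.

Tilting the coupling by $\Lambda_n(h)$ gives the data their law under $\theta_0+h/\sqrt n$, and preserves the conditional law of $S$ given the data. Tilting by $\Lambda(h)$ gives $S$ the law $\mathcal N(Ih,I)$, and preserves the conditional law of the data given $S$. The two tilted measures are $o(1)$ apart in total variation. The two conditional laws are therefore the required randomizations. ∎

### A.3. Proof of Lemma 3

Regret is the expected sum, over all systems and periods $t\ge m$, of the gaps in the finite-horizon Bellman equations. By span contraction, the gap with $s$ periods to go is within $C(1-\rho)^{s-1}$ of $\Delta_e$. These errors sum to at most $C$ over all systems and all $s>L$. Since gaps are non-negative, the first claim follows.

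For the second claim, fix a state $x$. Let $W^\pi(\theta)$ be the $L$-period cost from $x$ of a deterministic Markov policy $\pi$, and let $V=\min_\pi W^\pi$. We work on a convex neighborhood of $\Theta$ on which (A1) holds with $\rho/2$.

Differentiate the recursion $W_s=c+PW_{s-1}$ twice. Derivatives of $P$ annihilate constants, so span contraction bounds the spans of $W_s$ and $\nabla W_s$ uniformly in $s$. Hence the first two derivatives of $W^\pi$ are bounded by $H=CL$. The function $F(\theta)=H|\theta|^2/2-V(\theta)$ is then convex and $CL$-Lipschitz.

Let $\omega_r(\theta)$ be the largest value of $W^\pi(\theta)-V(\theta)$ over policies that are optimal at some $\theta+h\in\Theta$ with $|h|\le r$. For such a policy and small $r$,
$$W^\pi(\theta)\le2V(\theta+h)-V(\theta+2h)+H|h|^2 .$$
Therefore
$$W^\pi(\theta)-V(\theta)\le F(\theta)+F(\theta+2h)-2F(\theta+h).$$

Subtract from $F$ a supporting affine function at $\theta$. This does not change second differences, and the result is convex, non-negative and zero at $\theta$. The vector $2h$ lies in the convex hull of the vectors $\pm r'\mathbf e_i$, where $r'=2r\sqrt d$ and the $\mathbf e_i$ are the coordinate vectors. Thus
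$$\omega_r(\theta)\le\sum_{i=1}^d\big[F(\theta+r'\mathbf e_i)+F(\theta-r'\mathbf e_i)-2F(\theta)\big].$$
The integral of the $i$-th term along a segment in direction $\mathbf e_i$ telescopes and is at most $CLr^2$. So $\int_\Theta\omega_r\le CLr^2$. For $r$ bounded away from zero, this bound follows from $\omega_r\le2Hr$.

Put $n=N(T-L)$. By Lemma 1, $\mathbb E_\theta\,\omega_{|\hat\theta_{T-L}-\theta|}(\theta)\le C\sum_{j\ge1}j^{-4}\omega_{j/\sqrt n}(\theta)$. This integrates to at most $CL/n$. Summing over states and systems bounds the Bayes regret of the last $L$ periods by $CL/(T-L)\le C$. ∎

### A.4. Proof of Lemma 4

Write $\theta=\theta_0+\ell h$, $A=A(\theta_0)$ and $\mu_\sigma=\mu_\sigma(\theta_0)$. Generate the fleet from independent i.i.d. stacks, one for each pair, so that the $i$-th use of $e$ reads the $i$-th entry of stack $e$. Split the periods into $U$ stages of length $t$, and let $nv_k$ be the vector of pair counts in stage $k$. Call the stage *good* if some probability vector $q_k$ on $A$ satisfies
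$$\Big\|v_k-\sum_\sigma q_k(\sigma)\mu_\sigma\Big\|_1\le1/U .$$

*Step 1: a bandit policy that simulates the fleet.* Consider a bandit in which the first $(2|\Sigma|+3)n$ entries of every stack are revealed for free. Pulling $\sigma\in A$ reveals $\lceil n\mu_\sigma(e)\rceil$ further entries of each stack $e$.

Before pull $k$, simulate the fleet through stage $k$. If all stages so far are good, pull an arm $\sigma_k$ with the largest deficit, where the deficit of $\sigma$ is $\sum_{i\le k}q_i(\sigma)$ minus the number of pulls of $\sigma$ so far. Otherwise stop simulating and pull a fixed arm from then on.

Before each such pull the deficits sum to one, so the largest is positive. After the pull they sum to zero and, by induction, all exceed $-1$. While the stages are good, it follows that
$$\Big\|\sum_{i\le k}v_i-\sum_{i\le k}\mu_{\sigma_i}\Big\|_1\le2|\Sigma|+1.\tag{5}$$
The fleet reads $n$ entries before stage 1 and $n$ in each stage. By (5), the revealed entries always suffice to simulate the next stage.

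*Step 2: comparison of losses.* Let $\mathcal E_0$ be the set of pairs with zero gap at $\theta_0$. On $\mathcal E_0$ we have $0\le\Delta_e(\theta)\le C\ell$. Suppose all stages are good. Drop the other pairs and use (5), (2) and $\mu_\sigma(\theta)=\mu_\sigma+O(\ell)$. This gives
$$\ell\mathcal L\ \ge\ \sum_k\sum_e\mu_{\sigma_k}(e)\frac{\Delta_e(\theta)}{\ell}-C\ \ge\ \sum_k\gamma_{\sigma_k}(\nu\cdot h)-C-o(1).\tag{6}$$

Outside $\mathcal E_0$ the gaps are bounded below, uniformly over $K_0$. If those pairs are used more than $n^{3/4}$ times, then $\ell\mathcal L$ is at least of order $n^{1/4}$. It then exceeds the right side of (6) for large $t$, whether or not the stages are good.

Suppose finally that those pairs are used at most $n^{3/4}$ times. The number of visits to a state $x'$ in stage $k$ differs from $n\sum_ev_k(e)P_e(x';\theta)$ by at most $N=n/t$ plus a martingale term of variance at most $n$. Outside an event of probability $o(1)$, every $v_k$ therefore satisfies the balance equations at $\theta_0$ up to $o(1)$. This remains true after restricting $v_k$ to $\mathcal E_0$ and normalizing.

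The restricted vector defines a randomized stationary policy on $\mathcal E_0$. By (A1), it is within $o(1)$ of the stationary law of that policy. In a unichain MDP such a law is a convex combination of the stationary laws of the deterministic policies using the same pairs [19, Chapter 8]. These policies lie in $A$, so all stages are good for large $t$.

Thus $\ell\mathcal L$ is at least the right side of (6) with probability $1-o(1)$. That side is bounded for fixed $U$, so the inequality also holds in expectation.

*Step 3: Gaussian observations.* By Lemma 2, each batch of stack entries can be generated from a Gaussian vector, with total variation error $o(1)$. A pull of $\sigma$ requires information $I_\sigma$. The free batch requires information $(2|\Sigma|+3)\sum_eI_e$, which is dominated by $CI_\sigma$ for any $\sigma$. It can thus be produced from $C$ extra pulls by averaging, a linear transformation and added noise, at a loss of at most $C$.

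We obtain a policy for the local problem with at least $U$ pulls. Its expected loss is at most $\int_Q\ell\,\mathbb E[\mathcal L]\,dh+C+o(1)$. Since $B_{\theta_0,Q}$ is non-decreasing, the lemma follows. ∎

### A.5. Proof of Lemma 5

If all $s_\sigma$ are equal, all losses vanish. Otherwise the local problem is an instance of our model with one system, one state, $m=1$, mean costs $s_\sigma\nu\cdot h$, and a large cube as parameter set. Its set $K$ lies in the hyperplane $\nu^\perp$, and its local problem at every interior point of that set is the original one. Lemma 4 applies with a constant $C$ that is uniform in $\theta$.

Let $Q$ and $Q'$ be admissible, and put $\ell=t^{-1/2}$. The cube $Q'$ contains $(1-o(1))\ell^{1-d}$ non-overlapping translates of $\ell Q$ centered on $\nu^\perp$. Apply Lemma 4 to each. Under the uniform prior on $Q'$, every policy then loses at least $B_{\theta,Q}(U)-C-o(1)$ in rounds $[t,(U+1)t)$, uniformly in $Q$ and $Q'$. Summing over $t=(U+1)^i$ gives
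$$\liminf_{U'\to\infty}\frac{B^-_\theta(U')}{\log U'}\ \ge\ \frac{B^+_\theta(U)-C}{\log(U+1)} .$$
Taking the upper limit in $U$ shows that the common limit exists in $[0,\infty]$. The display is then the claimed inequality. Boundedness follows from the upper bound in Appendix A.7, which gives $\Gamma\le\kappa/(2\min_\sigma\tau_\sigma)$ and does not use Theorem 1. ∎

### A.6. Proof of Lemma 6

We use the following covering bound [24]. If $X$ is a compact semianalytic set of dimension at most $k$, then its intersection with any ball of radius $\eta$ can be covered by $C_X(\eta/r)^k$ balls of radius $r\le\eta$. Applied to $K$, this proves the first sentence of the lemma.

Let $K_\varepsilon$ consist of the points of $K$ at distance more than $\eta$ from $\partial\Theta\cup K'$. For $r\le\eta$, the part of $K$ within $\eta$ of $K'$ is covered by $C\eta^{2-d}(\eta/r)^{d-1}$ balls of radius $r$. Its $r$-neighborhood thus has volume at most $C\eta r$. Within $2\eta$ of $\partial\Theta$, the density $f$ is uniformly small when $\eta$ is small. We can therefore choose $\eta=\eta(\varepsilon)\downarrow0$ so that the $r$-neighborhood of $K\setminus K_\varepsilon$ has prior mass at most $\varepsilon r$ for all $r\le\eta$.

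Up to a set of surface measure $\delta$, cut $K_\varepsilon$ into finitely many separated patches of diameter at most $\delta$. In a tangent plane of each patch lay a grid of mesh $(1+C_\varepsilon\delta)\ell$, and lift its points to the patch. At each lifted point place a cube of side $\ell$ with one axis normal to $K$ and the others within $O_\varepsilon(\delta)$ of the grid axes. These cubes project into distinct grid cells, so they are disjoint. Discard those at the edges of the patches. Letting $\delta\to0$ slowly as $\ell\to0$ gives (i). For $d=1$, simply center an interval at each point of $K_\varepsilon$.

For $r>\ell/4$, claim (ii) follows from the volume bound. Let $r\le\ell/4$, and let $\theta'$ be a point of $K$ nearest to $\theta$. The case $\theta'\notin K_\varepsilon$ has prior mass at most $\varepsilon r$. If $\theta'\in Q_j^{3\varepsilon}$, then $\theta\in Q_j^{2\varepsilon}$ for small $\ell$, because the normal turns by only $O_\varepsilon(\ell)$ within a cube.

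Each $K\cap Q_j^{3\varepsilon}$ has surface measure at least $((1-3\varepsilon)\ell)^{d-1}$. By (i), the rest of $K_\varepsilon$ has measure at most $C\varepsilon$ for small $\ell$. The normal segments of length $2r$ over this rest have volume at most $C\varepsilon r$. ∎

### A.7. Proof of Proposition 1

*Upper bound.* Put $u=\nu\cdot h$. From an observation $S$ of arm $\sigma$ keep only $\tau_\sigma\nu^\top I_\sigma^{-1}S$, which is $\mathcal N(\tau_\sigma u,\tau_\sigma)$. This is a one-state instance of our model with $d=1$, in which $u$ is uniform on $[-\frac12,\frac12]$. Bound this density by a continuous, compactly supported $f$ with $f(0)=1$.

Formula (3) is linear in $f$ and is proved in Appendix A.8 from Lemmas 1 and 3, without Theorem 1. Applied to the index rule, it gives $\Gamma\le\Phi((\tau_\sigma)_\sigma)$.

*Lower bound.* Write $h=h'+uy$ with $h'\in\nu^\perp$. This change of variables has Jacobian one. Reveal $h'$ to the decision maker. If $h'$ lies in the relative interior of $Q\cap\nu^\perp$, then $u$ ranges over an interval containing some $[-\delta,\delta]$.

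Put $\iota_\sigma=y^\top I_\sigma y$. The statistic $y\cdot(S-I_\sigma h')\sim\mathcal N(\iota_\sigma u,\iota_\sigma)$ is sufficient for $u$. Realize these statistics as successive increments of a Brownian motion $X$ with drift $u$, where a pull of $\sigma$ takes time $\iota_\sigma$. If $\sigma(\tau)$ is the arm in use at time $\tau$, the total loss is at least
$$\int_0^{U\min_\sigma\iota_\sigma}\frac{\gamma_{\sigma(\tau)}(u)}{\iota_{\sigma(\tau)}}\,d\tau .$$
The arm $\sigma(\tau)$ is chosen from the path up to time $\tau$, for which $X_\tau$ is sufficient. With $\phi$ the standard normal density, it follows that
$$\int_{-\delta}^{\delta}\mathbb E_u\frac{\gamma_{\sigma(\tau)}(u)}{\iota_{\sigma(\tau)}}\,du\ \ge\ \frac1\tau\int_{\mathbb R}\min_\sigma\frac1{\iota_\sigma}\int_{|v|\le\delta\sqrt\tau}\gamma_\sigma(v)\phi(z-v)\,dv\,dz .$$
By monotone convergence, the right side is $(\Phi(\iota)-o(1))/\tau$. Integrate over $\tau$ and apply Fatou's lemma in $h'$ to get $\Gamma\ge\Phi(\iota)$.

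*Consequences.* We have $\min_\sigma\mathbb E\gamma_\sigma(z+Z)=\kappa\,\mathbb E(Z-|z|)^+$, whose integral over $z$ is $\kappa/2$. Together with the two bounds this proves (i). In (ii), the vector $y=\tau_\sigma I_\sigma^{-1}\nu$ does not depend on $\sigma$ and satisfies $y^\top I_\sigma y=\tau_\sigma$, so the bounds coincide. Claim (iii) follows from (ii) and the same integral. ∎

### A.8. Proof of Proposition 2

Put $n_k=Nt_k$ and $b_k=k^{1/4}n_k^{-1/2}$. Stage $k$, from $t_k$ to $t_{k+1}$, has $O(n_k/k)$ observations, and $J_k$ is of order $n_k$. For $\theta_j\in K^\circ$ and $u=\theta-\theta_j$, define
$$G(z,u)=\gamma_{\varphi_j(z)}(u)/I_{\varphi_j(z)}(\theta_j).$$

*Step 1: replacing the loss.* We show that the loss of stage $k$ can be replaced by the sum over $j$ of $(J_{k+1}-J_k)G(z_k,u)$, where $J_k$ and $z_k$ are computed at $\theta_j$.

Every gap incurred in the stage is at most $C(|\hat\theta-\theta|+b_k)$, and it vanishes unless $\operatorname{dist}(\theta,K)\le|\hat\theta-\theta|+b_k$. Likewise,
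$$G(z_k,u)\le C|u|\,\mathbf 1\big\{|u|\le|\hat\theta-\theta|+Cn_k^{-1/2}\big\}.\tag{7}$$
By Lemma 1, any fixed number of stages contributes $O(1)$ to either quantity, so we may take $k$ large. The event $|\hat\theta-\theta|>b_k/4$ contributes at most
$$C\frac{n_k}{k}\int_\Theta n_k^{-2}\big(b_k+\operatorname{dist}(\theta,K)\big)^{-3}d\theta\le Ck^{-3/2}.$$

On the complementary event, only parameters within $2b_k$ of $K$ matter. Near an endpoint of $\Theta$ the policy is the plug-in policy and $f$ tends to zero. The bound on plug-in stages in part (a) of the proof of Theorem 1 then gives a contribution of $o(1/k)$.

Near $\theta_j$, both quantities vanish if $|\hat\theta-\theta_j|>b_k$. Otherwise, by (1) and (2), the conditional expected loss equals $(J_{k+1}-J_k)G(z_k,u)$ up to $O(n_kb_k^2/k+Nb_k)$. This error integrates to $O(k^{-5/4})$. The errors therefore sum to $o(\log T)$.

*Step 2: information time.* Let $k(\tau)$ be the index with $J_k\le\tau<J_{k+1}$. The replaced losses sum to $\int G(z_{k(\tau)},u)\,d\tau$. The limits of integration lie between constant multiples of $N$ and of $NT$, respectively. Since $J_{k+1}$ is known at $t_k$, the time $t_{k(\tau)}$ is a stopping time. Also $J_{k(\tau)}/\tau\to1$ as $\tau/N\to\infty$.

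Fix $v$ and let $u=v/\sqrt\tau$. Apply the Poisson equation for $I_e(\theta_j)$ within each stage. This shows that the information $\sum_en_eI_e(\theta)$ collected by time $t_{k(\tau)}$ differs from $J_{k(\tau)}$ by
$$O(Nk(\tau))+O_P(\sqrt\tau)+O(\tau|u|)=o_P(\tau).$$
The martingale central limit theorem for the score, Lemma 1 and a Taylor expansion of the likelihood equation now give $\sqrt\tau(\hat\theta-\theta)\Rightarrow\mathcal N(0,1)$. Hence $z_{k(\tau)}\Rightarrow\mathcal N(v,1)$.

By (7) and Lemma 1, $\sqrt\tau\,\mathbb E_\theta G(z_{k(\tau)},u)\le C(1+|v|)^{-3}$. Dominated convergence yields
$$\tau\int f(\theta)\,\mathbb E_\theta G(z_{k(\tau)},u)\,d\theta\ \longrightarrow\ f(\theta_j)\iint G(z,v)\phi(z-v)\,dv\,dz .$$
Integrating against $d\tau/\tau$, summing over $j$ and applying Lemma 3 proves (3).

*Step 3: the index rule.* The indices are analytic in $z$, so the minimizer changes finitely often on bounded intervals. As $z\to\pm\infty$, the arms with $\gamma_\sigma(z)=0$ have index $\kappa\,\mathbb E(Z-|z|)^+/I_\sigma$, and all other indices diverge. The minimizer is thus a rule. For it, (3) equals $C^*$ by Proposition 1(ii). ∎

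### A.9. Proof of Corollary 1

Treat the fleet as one system. Its optimal average cost is the sum of the individual ones, and its information is $N/\lambda$. Proposition 1(iii) thus gives the constant $\frac1N\sum_iC_i^*$. It remains to handle the non-compact support of the prior.

Each $D_{\sigma,e}$ is a rational function of $\lambda$ and $e^{-\lambda}$. It therefore has finitely many positive zeros unless it vanishes identically, so $K$ is finite. A component's value function is non-decreasing in its damage, and a replacement costs at most $c_u$. Its span is thus at most $c_u$ for every $\lambda$. Hence the gaps are bounded, and regret and loss differ by $O(1)$, uniformly in $\lambda$.

Write $f=f_1+f_2$ with $f_1,f_2\ge0$, where $f_1$ is continuous, is supported in a compact interval $\Theta\subset(0,\infty)$, and equals $f$ near $K$. Theorem 1 applied to $f_1$ gives the lower bound.

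For the upper bound, use certainty equivalence at the times $k^2$. The estimate $\hat\theta$ is the pooled sample mean projected onto $\Theta$. Formula (3) gives the claimed constant for $f_1$. On the support of $f_2$, Chernoff's bound shows that the probability of choosing a policy outside $A(\lambda)$ at time $k^2$ is at most $Ce^{-ck^2}$, uniformly in $\lambda$. So $f_2$ contributes $O(1)$.

The claim without pooling is the case $N=1$, applied to each system. ∎

### A.10. Proof of Theorem 2

Let $MT'=NT$ and $\eta\in(0,1]$. Given a policy $\pi$ for $M$ systems over $T'$ periods, we construct a policy for $N$ systems over $T$ periods whose expected loss, under every $\theta$, is at most
$$(1+\eta)\,\mathbb E_\theta[\text{loss of }\pi]+CM\big(N+\log2M+1/\eta\big).\tag{8}$$

By (A1), the gaps are bounded, and loss and regret differ by at most $C$ per system. Apply (8) from one system to $N$ systems and from $N$ systems to one. If $R$ denotes either of the two optimal regrets, the other is then at most $(1+\eta)R+CN(\log2N+1/\eta)$. The choice $\eta=\min(1,\sqrt{N/R})$ proves the theorem.

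*Construction.* Extend $\pi$ arbitrarily beyond $T'$ and fix its random seed. We simulate it on $M$ virtual systems, where virtual system $i$ reads its observations for pair $e$ from a stack $(i,e)$. Each cycle of a real system has an owner $i$, and its observations are appended to that owner's stacks. We may regard all stacks as drawn i.i.d. in advance and merely revealed by the real systems. The virtual run then has exactly the law of $\pi$.

Let $v_{ie}(s)$ be the number of entries of stack $(i,e)$ read before virtual period $s$. Let $b=\lceil C_0\log(2M/\eta)\rceil$ for a large constant $C_0$. Period $s$ may be simulated only when each stack has at least $(1+\eta/4)v_{ie}(s)+b$ revealed entries.

When period $s$ is simulated, each virtual system $i$ in state $x^\circ$ creates a *job* with owner $i$. A job is the following policy for one real cycle. Continue a private copy of the simulation from period $s$. In this copy, system $i$ receives the observations of the real system, which takes the actions prescribed for $i$. The other systems read their stacks. If the copy needs an entry of another system's stack $(i',e)$ beyond position $(1+\eta/4)v_{i'e}(s)+b$, the job *overflows* and finishes its cycle with a fixed stationary policy.

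Each job is placed on a list, and an independent coin places a second copy there with probability $\eta$. A real system in $x^\circ$ takes the oldest job from the list. If the list is empty, the simulation advances until a job appears or some stack $(i,e)$ is too short. In the latter case the real system runs a random cycle with owner $i$.

*Overflows.* Condition on the virtual history before $s$ and on the stacks of the other systems. Until it overflows, a job has the same law as the virtual cycle that created it. Let $q_j$ be the conditional overflow probability of job $j$.

Suppose the corresponding event occurs in the virtual cycle, at stack $(i',e)$ with $v_{i'e}(s)=v$. Then the cycle of $i$ during which entry $v+1$ of that stack is read continues for at least $b+\eta v/4-1$ further periods. By (A1) and a sum over $i,i',e,v$,
$$\mathbb E\sum_jq_j\le M^2|\mathcal E|\sum_{v\ge0}(1-\rho)^{b+\eta v/4-1}\le1$$
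when $C_0$ is large enough.

*Random cycles.* Fix $(i,e)$ and condition on the stacks of the other virtual systems. Let $X$ be the number of uses of $e$ in a cycle under any policy. Given $X\ge1$, it is stochastically dominated by a geometric variable with mean $1/\rho$. Hence, for $\beta=c\eta$ with $c$ small,
$$\mathbb Ee^{\pm\beta X}\le\exp\big(\beta(\pm1+\eta/16)\,\mathbb EX\big).\tag{9}$$

Let $z_j\le1/\rho$ be the conditional mean of $X$ for the $j$-th virtual cycle of $i$, given the virtual history at its start. Let $\zeta_j\in\{0,1\}$ be its coin. In the following bounds, sums run over the cycles of $i$ started before period $s$. We claim that, at all times,
$$v_{ie}(s)\le(1+\tfrac\eta{16})\sum z_j+\Xi_1,\qquad\sum(1+\zeta_j)z_j\ge(1+\tfrac\eta2)\sum z_j-\Xi_2,$$
$$\#\{\text{revealed entries of }(i,e)\}\ge(1-\tfrac\eta{16})H-N/\rho-\Xi_3 .$$
Here $H$ is the sum of the means of $X$ over all real cycles started so far with owner $i$, and each $\Xi$ is a non-negative variable with mean at most $C/\eta$.

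Each bound follows from the maximal inequality for a non-negative supermartingale. The first uses (9) along the virtual cycles. The second uses that the coins are independent of the virtual run, and that $\mathbb Ee^{-\rho\zeta z}\le e^{-\eta\rho z/2}$ for $0\le z\le1/\rho$.

For the third, take the product, over the real cycles started with owner $i$, of
$$\mathbb E[e^{-\beta X}\mid\text{present}]\,\big/\,\mathbb E[e^{-\beta X}\mid\text{start of the cycle}].$$
This is a martingale, because each cycle follows a policy fixed at its start and each new observation changes one factor. At most $N$ cycles are unfinished, and each has at most $1/\rho$ expected remaining uses of $e$. By Jensen's inequality and (9), the product is at least
$$\exp\big(\beta\,[(1-\eta/16)H-\#\{\text{revealed entries}\}-N/\rho]\big),$$
which gives the third bound.

Suppose that stack $(i,e)$ triggers a random cycle, and that $r$ random cycles with owner $i$ were started earlier. The list is empty, so
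$$H\ge\sum(1+\zeta_j)z_j-\frac2\rho\sum_jq_j+pr .$$
The stack has fewer than $(1+\eta/4)v_{ie}(s)+b$ revealed entries. Since $(1-\frac\eta{16})(1+\frac\eta2)\ge(1+\frac\eta4)(1+\frac\eta{16})$, the three bounds imply
$$r\le C\Big(b+N+\Xi_1+\Xi_2+\Xi_3+\sum_jq_j\Big).$$
Summing over $(i,e)$ shows that the expected number of random cycles is at most $CM(N+\log2M+1/\eta)$.

*Loss.* By real time $T$ at most $NT=MT'$ entries have been revealed. Every job started by then therefore comes from a virtual cycle started before $T'$. The total expected loss of these virtual cycles is at most that of $\pi$ plus $CM$.

The conditional expected loss of a job exceeds that of its virtual cycle by at most $Cq_j$. The job is run at most $1+\zeta_j$ times, and its coin is independent of the virtual run. Each random cycle has expected loss at most $C$. Adding these contributions gives (8). ∎
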